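# An Accelerated Approximation Scheme for Fractional Covering Problems with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feasible covering linear programs with $m$ variables, upper bounds on the variables, and covering constraints given by a separation oracle. The schemes of Fleischer and of Garg and Khandekar find exactly feasible, $(1+\epsilon)$-approximate solutions with about $m/\epsilon^2$ oracle calls and $O(m)$ work per call. We give a randomized scheme that finds such primal and dual solutions with

$$\tilde O\big(m/\epsilon+m^{4/5}/\epsilon^2\big)+O(\log\log (mU))$$

expected calls and $\tilde O(m)$ times this many expected arithmetic operations. Here the data are nonnegative integers at most $U$, and $\tilde O$ hides powers of $\log(2m/\epsilon)$. Up to logarithms, both bounds improve by the factor $\min\{1/\epsilon,m^{1/5}\}$. For $\epsilon\ge m^{-1/5}$ the work outside the oracle is about $m^2/\epsilon$, compared with $m^2/\epsilon^2$ for multiplicative weights and $m^3$ for cutting plane methods. The scheme uses fast matrix multiplication.

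## 1 Introduction

**Problem Statement.** Let $A$ be an $n\times m$ matrix and let $b,c,u$ be vectors, all with nonnegative integer entries. We study the dual pair

$$\min\{c^\top x:\ Ax\ge b,\ 0\le x\le u\},\tag{P}$$

$$\max\{b^\top y-u^\top z:\ A^\top y-z\le c,\ y,z\ge0\}.\tag{D}$$

The number $n$ of rows may be exponential, as in relaxations of network design problems. The rows are available through an *oracle*. Given $0\le x\le u$, it either confirms $Ax\ge b$ or returns an arbitrary violated row with its right hand side. We want solutions that satisfy all constraints exactly and whose values are within a factor $1+\epsilon$ of each other.

Fleischer [14, Theorem 2.1] achieved this with $O(\epsilon^{-2}m\log(c^\top u))$ calls, extending the method of Garg and Könemann [16]. Garg and Khandekar [15] reduced the count to $O(\epsilon^{-2}m\log m)$ calls to a most-violated-constraint oracle, plus a term at most doubly logarithmic in the data. Both schemes do $O(m)$ work per call. Cutting plane methods need only $\tilde O(m)$ calls, but do quadratic work for each.

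**Our Contribution.** In Section 2 we reduce the number of calls by a polynomial factor and keep the amortized work per call nearly linear. The table omits logarithmic factors and allows dense rows.

| Method | Oracle calls | Other work |
|---|---|---|
| Multiplicative weights [14, 15] | $m/\epsilon^2$ | $m^2/\epsilon^2$ |
| Cutting planes [17, 21] | $m$ | $m^3$ |
| Theorem 2.1 | $m/\epsilon+m^{4/5}/\epsilon^2$ | $m^2/\epsilon+m^{9/5}/\epsilon^2$ |

Our work bound is the smallest of the three when $m^{-3/5}<\epsilon<1$. To our knowledge it is new even without upper bounds, which is the setting of [16]. Cutting planes still make fewer calls. Unlike the scheme of [14], ours is randomized, uses fast matrix multiplication and at least quadratic memory, and has large logarithmic factors.

The algorithm stores $\tilde O(m)$ of the cuts it has seen and uses them to define a metric. Let $s\approx\min\{1/\epsilon,m^{1/5}\}$. Taking steps in this metric saves a factor $s$ in oracle calls, but each step requires a linear solve costing $\tilde O(ms)$. This alone saves no work.

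The saving comes from solving only one system for every $s$ calls. Between solves, a query point need only be accurate in each coordinate separately, and only $\tilde O(s^2)$ coordinates differ noticeably from the last solution. Section 4 finds these coordinates without a solve. Section 3 gives a solver that never reads the whole dense system, and whose errors are spread so evenly that they never need correction.

**Related Work.** For explicit packing and covering programs with $N$ nonzeros, work $\tilde O(N/\epsilon)$ was obtained in [3, 25], and recently in parallel by Diakonikolas and Kornowski [13]. A different tradeoff appears in [20]. These methods need access to the whole matrix. Kolmogorov's recent oracle scheme [19] has dependence $\epsilon^{-2}$, as does the special-purpose solver for edge connectivity in [9]. The $\epsilon^{-2}$ lower bound of Klein and Young [18] is proved in a range where it is smaller than $m$, so it does not conflict with our result. See [26] for recent work on cutting planes with quadratic work per call.

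We use several known ideas.

- Substituting saturated variables into a violated row appears in [7, 14].
- Our rules for storing and dropping cuts follow Vaidya [24] and Atkinson and Vaidya [4]. The counting argument of Lemma 2.5 is from [4].
- The inner loop is a preconditioned perceptron, in the spirit of [8]. The gain from enlarging a scale resembles the increasing learning rates of [2].
- Sampling matrix entries according to the squared coordinates of an iterate comes from [6, 11].
- Section 4 uses entrywise sparsification [1] and length-squared estimation of inner products [22]. It protects a sketch against adaptive inputs by checking its candidates, as in [5].

### 1.1 Preliminaries and Notation.

We write $x(j)$ for a component of $x$, $A(k)$ for a row of $A$, and $e_j$ for a unit coordinate vector. Absolute values, minima and inequalities of vectors and matrices are entrywise, while $\preceq$ is the semidefinite order. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_H^2=v^\top Hv$.

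We assume that $0<\epsilon\le1$, that a bound $U\ge4$ on the data is known, and that (P) is feasible. Feasibility means $Au\ge b$, which one call checks. Variables with $c(j)=0$ or $u(j)=0$ can be fixed at $u(j)$, with $z(j)=(A^\top y)(j)$ in the dual. So we assume $c,u\ge\mathbf1$, and also that $0$ is infeasible.

Work is counted in unit-cost real operations, including square roots and random draws. The oracle's answers may depend on all earlier queries, but it does not see our random choices.

Put $C_0=10^6$ and $L=\lceil C_1\ln(2m/\epsilon)\rceil$, where $C_1$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $C_1$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-L}(mL/\epsilon)^{O(1)}$. This permits union bounds over $(mL/\epsilon)^{O(1)}$ events. The remaining parameters are

$$s=\big\lfloor\min\{1/\epsilon,m^{1/5}\}\big\rfloor,\quad \theta=\frac1{64},\quad \kappa=\frac{\theta}{2L},\quad \gamma=\frac{\epsilon}{8C_0L},\quad \beta=\frac{\gamma s}{3},\quad R=\frac{2\sqrt s}{\kappa}.$$

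Note that $\beta\le\theta$.

## 2 Accelerated Fractional Covering with Variable Upper Bounds

We first treat a decision problem with $c=\mathbf1$ and nonnegative real data. The task is to find either a feasible point of cost at most $(1+\epsilon)m$, or a feasible dual solution of value greater than $m$.

### 2.1 The Approximation Scheme.

**Cuts.** An affine function of $v\in\mathbb R^m$ is *valid* if it is a nonnegative combination of the functions

$$A(k)v-b(k),\qquad u(j)-v(j),\qquad v(j),\qquad m-\mathbf1^\top v.$$

Each valid function is kept together with its coefficients. The algorithm maintains a vector of *scales* $w\ge\mathbf1$. Procedure Cut$(p)$ applies the first of these rules that fits.

1. If some $p(j)\le-2\gamma w(j)$, take $f(v)=v(j)$.
2. If $\mathbf1^\top p\ge m+2\gamma\mathbf1^\top w$, take $f(v)=m-\mathbf1^\top v$.
3. Otherwise call the oracle at $\hat x=\min\{u,p+2\gamma w\}$. If $\hat x$ is feasible, halt and output it. If row $k$ is returned, take
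$$f(v)=A(k)v-b(k)+\sum_{j:\,\hat x(j)=u(j)}A(k,j)\,(u(j)-v(j)).$$

It returns $f$, scaled so that $|\nabla f|^\top w=1$.

**State.** The algorithm also maintains a point $x$, weights $\nu\ge\mathbf1$, a valid function $\Lambda$, and a set $I$ of stored cuts. Cut $i\in I$ has a valid function $f_i$, its gradient $g_i$, a vector $a_i$ parallel to $g_i$, and a multiplier $\lambda(i)$. Let $G$ have rows $g_i^\top$, and put

$$D=\operatorname{diag}\big(\nu(j)/w(j)\big),\qquad H=D+G^\top G.$$

We often use the bound $D(j,j)^{-1/2}\le w(j)$.

**Subroutines.** Procedure Move$(h)$ computes $(\Delta x,\Delta\lambda)$ and adds it to $(x,\lambda)$. Its *residuals* are

$$\rho=D\Delta x-G^\top\Delta\lambda-h,\qquad \rho'=\Delta\lambda+G\Delta x.$$

If both vanished, $\Delta x$ would equal $H^{-1}h$. Writing $\eta=\|h\|_{H^{-1}}$, we require the following.

**(M1)** $\|\Delta x\|_D^2+\|\Delta\lambda\|^2\le(1.1\eta)^2$ and $\|\rho'\|\le0.1\eta$.

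**(M2)** At all times, for every variable $j$ and cut $i$,
$$\Big|\sum\rho(j)\Big|\le\nu(j),\qquad \Big|\sum\rho'(i)\Big|\le\theta/2,\qquad \Big|\sum(\rho^\top x-\lambda^\top\rho')\Big|\le m.$$
The sums run over the moves made so far, the second over those made while $i\in I$. In the third, $x$ and $\lambda$ are the values before the move.

Procedures Norm and Apply give approximate access to $H^{-1}$. In each phase there is a symmetric matrix $P$ with these properties.

**(A1)** $H^{-1}\preceq P\preceq9H^{-1}$, where $H$ is taken at the start of the phase.

**(A2)** Norm$(h)$ returns $\|h\|_P^2$ within additive error $(|h|^\top w/s)^2$.

**(A3)** If $1\le\ell\le s$, $|h|^\top w\le\ell\beta$ and $\|h\|_P\le4\beta$, then Apply$(h,\ell)$ returns $d$ with $|d-Ph|\le\gamma w/L$.

```
Test(A, b, u, ε)
(1)  x ← 0, w ← 1, ν ← 1, I ← ∅, Λ ← 0, J ← 0, J′ ← 0, Γ ← 0
(2)  while J + β²J′ + Γ < C₀mL                              – phase –
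(3)     t ← 0, F ← 0, h_0 ← 0, d_0 ← 0
(4)     loop                                            – iteration –
(5)        f ← Cut(x + d_t), a ← ∇f, χ ← Norm(a)
(6)        if χ ≥ 2/s, then Store and leave the loop
(7)        t ← t+1, F ← F + βf, h_t ← h_{t−1} + βa
(8)        if t = s or Norm(h_t) ≥ 2β², then Advance and leave the loop
(9)        ℓ ← largest power of 2 dividing t
           d_t ← d_{t−ℓ} + Apply(h_t − h_{t−ℓ}, ℓ)
(10)    for each j with |x(j)| > w(j):  Γ ← Γ + ν(j)w(j), w(j) ← 2w(j)
(11)    for each i ∈ I with |λ(i) − 1| > 1/2 or κ|a_i|ᵀw > 2:  Release(i)
(12) Release every i ∈ I and return Λ

Advance:     Move(h_t/4), Λ ← Λ + F/4, J′ ← J′ + 1
Store:       for a new index i, set f_i ← θf/√χ, g_i ← ∇f_i, a_i ← a
             Move(g_i + θ|a|)
             add i to I with λ(i) = 1, ν ← ν + κ|a|, J ← J + 1
Release(i):  Λ ← Λ + λ(i)f_i, remove i from I
```

*Figure 1: The decision procedure.*

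### 2.2 Algorithm Analysis.

Our main result is the following.

**Theorem 2.1** *Suppose (P) is feasible and has nonnegative integer data bounded by $U$, and let $0<\epsilon\le1$. In the model of Section 1.1, a randomized algorithm returns feasible solutions $x$ and $(y,z)$ to (P) and (D) with $c^\top x\le(1+\epsilon)(b^\top y-u^\top z)$. Its output is always correct. The expected number of oracle calls is at most*

$$T=\tilde O\big(m/\epsilon+m^{4/5}/\epsilon^2\big)+O(\log\log(mU)),$$

*and the expected additional work is $\tilde O(mT)$.*

Theorems 3.1 and 4.1 show that the subroutines meet their requirements w.h.p. For the analysis, we stop a run at the first failure of any high probability event. Lemmas 2.2–2.4 use only requirements that have already been met. They therefore hold throughout the stopped run, and Sections 3 and 4 may use them.

**Lemma 2.2** *If Cut$(p)$ returns $f$, then $f$ is valid and $f(p)\le-2\gamma$. If it halts, then $\mathbf1^\top\hat x\le m+4\gamma\mathbf1^\top w$.*

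*Proof:* Rules 1 and 2 are immediate. In rule 3, the failure of rule 1 gives $\hat x\ge0$, and the failure of rule 2 gives the cost bound. Before scaling, $f(p+2\gamma w)=A(k)\hat x-b(k)<0\le f(u)$. So the nonnegative vector $\nabla f$ is nonzero, and after scaling $f(p)<-2\gamma$. ∎

The next lemma describes the two ways in which a phase can end.

**Lemma 2.3** *Every call to Apply meets the hypotheses of (A3). Moreover:*

*(a) In Advance, $\|h_t/4\|_{H^{-1}}\le\beta$ and $\frac14F(x)+\frac1{16}\|h_t\|_P^2\le-\beta^2/16$.*

*(b) In Store, $|g_i|\le\sqrt s\,|a_i|$, $\ \theta^2/2\le\|g_i\|_P^2\le3\theta^2/2$, $\ f_i(x)\le3\theta^2$, and $\|g_i+\theta|a|\|_{H^{-1}}\le3\theta$.*

*Here $x$ and $H$ are taken at the start of the phase.*

*Proof:* Since $|h_t|^\top w\le s\beta$, the error in line (8) is at most $\beta^2$. So $\|h_t\|_P^2\le3\beta^2$ whenever the loop continues. The argument of Apply thus has $P$-norm at most $2\sqrt3\beta\le4\beta$, and it is a sum of $\ell$ vectors $\beta a$. This proves the first claim.

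The vector $d_t$ is a sum of at most $1+\log_2s\le L$ outputs of Apply, so $|d_t-Ph_t|\le\gamma w$. By Lemma 2.2, the cut in line (5) satisfies

$$f(x)+a^\top Ph_t\le-\gamma.\tag{1}$$

(a) In line (7) we have $\|a\|_P^2\le3/s$. By (1), this line changes $F(x)+\frac12\|h_t\|_P^2$ by at most $-\beta\gamma+3\beta^2/(2s)=-3\beta^2/(2s)$. Hence

$$\tfrac14F(x)+\tfrac1{16}\|h_t\|_P^2\le-\tfrac1{16}\|h_t\|_P^2-\frac{3t\beta^2}{8s}.$$

In Advance, either $t=s$ or $\|h_t\|_P\ge\beta$, so the right side is at most $-\beta^2/16$. Also $\|h_t\|_P\le\sqrt3\beta+\beta\sqrt{3/s}\le4\beta$.

(b) Since $\chi\ge2/s$, we have $\chi/2\le\|a\|_P^2\le3\chi/2$. The first two bounds follow. By (1), $f_i(x)\le\|g_i\|_P\|h_t\|_P\le3\theta\beta\le3\theta^2$. Finally, $\||a|\|_{H^{-1}}\le\||a|\|_{D^{-1}}\le|a|^\top w=1$. ∎

**Lemma 2.4** *Throughout the run, $|x|\le2w$, $\ 0\le\lambda\le2$, and $w,\nu\le2^L\mathbf1$. At the start of each phase, and before line (12), $|x|\le w$. At the start of each phase, also*

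$$\nu^\top w\le2C_0mL,\qquad |g_i|^\top w\le R\ \ (i\in I),\qquad \sum_{i\text{ ever stored}}|g_i|\le R\nu.\tag{2}$$

*There are $O(mL/\beta^2)$ phases, $O(mL)$ stored cuts and at most $mL$ doublings. The sum of $\eta^2$ over all moves is $O(mL)$.*

*Proof:* A phase makes one move, with $\eta\le3\theta$. By (M1), $|\Delta x|\le4\theta w$ and $|\Delta\lambda|\le4\theta\mathbf1$. Lines (10) and (11) then restore $|x|\le w$ and $|\lambda(i)-1|\le1/2$.

We have $\nu=\mathbf1+\kappa\sum|a_i|$, summed over all cuts ever stored, and $\nu^\top w=m+\kappa J+\Gamma$. Line (2) therefore gives the first bound in (2). Within a phase, $\nu^\top w$ grows by at most $\kappa$ and then at most doubles, so it stays below $2^L$. The other bounds in (2) follow from $|g_i|\le\sqrt s|a_i|$ and line (11).

The counts follow from line (2) and $w\le2^L\mathbf1$. By Lemma 2.3, $\sum\eta^2\le J+\beta^2J'$. ∎

We need a sharper bound on the number of cuts held at one time.

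**Lemma 2.5** *At all times, $|I|\le C_0mL/4$.*

*Proof:* For $i\in I$, let $K_i$ be $2^{-L}\mathrm{Id}$ plus the sum of $g_kg_k^\top$ over the older members $k$ of $I$. When $i$ was stored, these members were present and $D\succeq2^{-L}\mathrm{Id}$, so $K_i\preceq H$. By (A1) and Lemma 2.3, $g_i^\top K_i^{-1}g_i\ge\theta^2/18$. Also $\|g_i\|^2\le s$ and $s|I|\le2^L$. The rank-one determinant formula gives

$$(1+\theta^2/18)^{|I|}\le\det(\mathrm{Id}+2^LG^\top G)\le(1+2^Ls|I|)^m\le8^{mL}.$$

Finally, $\ln8/\ln(1+\theta^2/18)<C_0/4$. ∎

The key lemma says that a run which finds no primal solution produces a certificate.

**Lemma 2.6** *The function $\Lambda$ returned in line (12) is valid, with $\nabla\Lambda\le2L\mathbf1$ and $\Lambda(0)<-2Lm$.*

*Proof:* Validity follows from $\lambda\ge0$. We track the affine function

$$\Psi(v)=\Lambda(v)+\lambda^\top G(v-x)-\tfrac12\|\lambda\|^2+\tfrac12x^\top Dx-x^\top Dv,$$

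which is initially zero.

*Move.* Expanding, and substituting $G\Delta x=\rho'-\Delta\lambda$, shows that $\Psi(v)$ changes by

$$-(h+\rho)^\top(v-x)-\lambda^\top\rho'+\Big[\tfrac12\|\Delta x\|_D^2+\tfrac12\|\Delta\lambda\|^2-\Delta\lambda^\top\rho'\Big].$$

By (M1), the bracket is at most $\eta^2$. By (M2), the terms $-\rho^\top(v-x)-\lambda^\top\rho'$ contribute in total at most $\nu$ to $\nabla\Psi$ and at most $m$ to $\Psi(0)$. We set these terms aside.

*Advance.* As $\nabla F=h_t$, the gradient does not change. By Lemma 2.3(a), $\Psi(0)$ falls by at least $\beta^2/16$.

*Store.* The move and the insertion of $i$ together change $\Psi(v)$ by

$$-\theta|a|^\top(v-x)-g_i^\top\Delta x-\tfrac12,$$

plus a constant that is at most $9\theta^2$. By (M1), $\|\Delta x\|_H\le1.2\eta\le3.6\theta$, so $|g_i^\top\Delta x|\le5\theta^2$. Since $|x|\le2w$, the increase of $\nu$ adds at most $2\kappa|a|$ to the gradient and at most $2\kappa$ to $\Psi(0)$. Altogether the gradient changes by at most $(2\kappa-\theta)|a|$, and $\Psi(0)$ by at most

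$$-\tfrac12+\theta+14\theta^2+2\kappa\le-\tfrac12+2\theta.$$

*Doubling $w(j)$.* Here $w(j)<|x(j)|\le2w(j)$, and $D(j,j)$ falls by $\nu(j)/(2w(j))$. So component $j$ of the gradient rises by at most $\nu(j)$, and $\Psi(0)$ falls by at least $\nu(j)w(j)/4$. All doublings together lower $\Psi(0)$ by at least $\Gamma/4$.

*Release.* The gradient is unchanged, and $\Psi(0)$ changes by $\lambda(i)f_i(x)+\lambda(i)^2/2$. Just after cut $i$ is stored, $f_i(x)+\lambda(i)\le1+8\theta^2$. Each later move changes this sum by $\rho'(i)$, so by (M2) it stays at most $1+\theta$. The change in $\Psi(0)$ is therefore at most

$$\tfrac12-\tfrac12(1-\lambda(i))^2+2\theta.$$

This is at most $\frac38+2\theta$ if $|\lambda(i)-1|>\frac12$, and at most $\frac18$ more in any case.

We count the releases that pay the extra $\frac18$. By Lemma 2.5, at most $C_0mL/4$ occur in line (12). For each of the others, doublings raised $\kappa|a_i|^\top w$ from $\kappa$ to more than $2$. As $\Gamma$ is the total increase of $\nu^\top w$ due to doublings, there are at most $\Gamma$ such cuts.

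Summing, and using $4\theta=\frac1{16}$, we obtain at the end

$$\Psi(0)\le-\frac{J}{16}-\frac{\beta^2J'}{16}-\frac\Gamma8+\frac{C_0mL}{32}+m\le-\frac{C_0mL}{32}+m<-2Lm.$$

Now $I=\emptyset$, so $\Lambda(0)\le\Psi(0)$ and $\nabla\Lambda=\nabla\Psi+Dx\le\nabla\Psi+\nu$. The stores contribute at most $(2-2L)(\nu-\mathbf1)$ to $\nabla\Psi$, the doublings at most $L\nu$, and the residuals at most $\nu$. Hence

$$\nabla\Lambda\le(4-L)\nu+(2L-2)\mathbf1\le2L\mathbf1.\qquad∎$$

*Proof of Theorem 2.1:* We first analyze Test. If Cut halts, then Lemma 2.2 and (2) give a feasible point of cost at most $(1+\epsilon)m$. Otherwise write

$$\Lambda(v)=y^\top(Av-b)+z^\top(u-v)+\pi^\top v+\mu(m-\mathbf1^\top v)$$

with nonnegative coefficients. Lemma 2.6 gives

$$A^\top y-z\le(\mu+2L)\mathbf1,\qquad b^\top y-u^\top z>(\mu+2L)m.$$

So $(y,z)/(\mu+2L)$ is dual feasible and has value greater than $m$.

There are $\tilde O(m/(\epsilon s)^2)$ phases, each with at most $s$ oracle calls. A phase calls Apply at most $s/\ell$ times for each power of two $\ell\le s$. By Theorems 3.1 and 4.1, its work is

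$$\tilde O\Big(ms+\sum_\ell\frac s\ell\,\ell^2s^4\Big)=\tilde O(ms+s^6)=\tilde O(ms).$$

Maintaining the data structures costs $\tilde O(m^2s)$ in total. Since $s\le1/\epsilon$, Test makes $\tilde O(m/(s\epsilon^2))$ calls and does $\tilde O(m^2/(s\epsilon^2))$ work. Note that $m/(s\epsilon^2)\le2(m/\epsilon+m^{4/5}/\epsilon^2)$.

We check any dual solution against the rows returned by the oracle. We restart if the check fails, an operation is undefined, or a resource bound is exceeded. The answer is then always correct, and the expected number of runs is $O(1)$.

For general costs and a budget $B$, apply Test in the variables $mc(j)x(j)/B$. Undoing the scaling gives a primal solution of cost at most $(1+\epsilon)B$ or a dual solution of value greater than $B$.

To choose $B$, let $x^t(j)=\min\{u(j),t/c(j)\}$, and let $t^*$ be the least $t$ for which $x^t$ is feasible. Every optimal solution is at most $x^{\mathrm{OPT}}$, so $t^*\le\mathrm{OPT}\le mt^*$. Integrality gives $1/(mU)\le t^*\le U^2$. Binary search over powers of two thus finds $t\in[t^*,2t^*]$ with $O(\log\log(mU))$ calls.

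Consider the budgets $(t/8)(1+\epsilon)^k$, from $k=0$ until the budget reaches $mt$. The first must yield a dual answer, and $x^t$ is a primal answer for the last. Binary search finds adjacent budgets with a dual and a primal answer, whose values are within a factor $(1+\epsilon)^2$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

**Remarks.** If the oracle returns a row minimizing $A(k)x/b(k)$, as in Figure 1 of [14], one call at $x^1$ either determines $t^*$ or shows $1\le t^*\le c^\top u$. Then $c^\top u+4$ can replace $U$, and the bounds do not depend on $A$ or $b$.

The theorem also holds without upper bounds. Omit all terms involving $u$, so that $z=0$. Returned rows are nonzero by feasibility, and $t^*\le U^2$ because $U\mathbf1$ is feasible. This gives the same bounds for pure covering and its dual packing problem.

## 3 Solving the Linear Systems

This section implements Move.

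**Theorem 3.1** *Move can be implemented with $\tilde O(ms)$ work per call and $\tilde O(m^2)$ further work per run of Test, so that (M1) and (M2) hold w.h.p.*

Call a random vector $\xi$ *$\sigma$-small* if $\mathbb E\,e^{v^\top\xi}\le e^{\sigma^2\|v\|^2}$ whenever $\sigma\|v\|\le1$. By Markov's inequality, each coordinate of such a vector is w.h.p. at most $2L\sigma$ in absolute value.

**Lemma 3.2** *Let $\xi_1,\xi_2,\dots$ be a finite random sequence. Suppose the number $\sigma_t$ and the matrix $W_t$ are determined before $\xi_t$, and that $\xi_t$ is $\sigma_t$-small given the past. If $\sum\sigma_t^2\|W_t\|^2\le\sigma^2$ always, then $\sum W_t\xi_t$ is $\sigma$-small.*

*Proof:* If $\sigma\|v\|\le1$, then $\sigma_t\|W_t^\top v\|\le1$. So the running product of the factors $\exp(v^\top W_t\xi_t-\sigma_t^2\|W_t^\top v\|^2)$ is a supermartingale starting at $1$. ∎

Call a skew-symmetric matrix $S$ *$R_0$-bounded*, where $R_0\ge1$, if it comes with a vector $\omega\ge\mathbf1$ such that

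$$|S|\omega\le R_0\omega,\qquad\|\omega\|^2\le5C_0mL.$$

Its dimension is then $O(mL)$, and $\|S\|\le R_0$ by the Schur test. We say that $S$ *can be sampled* if, given $k$, we can draw $l$ and read $S(l,k)$ in $\tilde O(1)$ time, where $l$ has probability $|S(l,k)|\omega(l)/(R_0\omega(k))$. With the remaining probability nothing is drawn.

Put $M=\mathrm{Id}+S$. Since $\phi^\top M\phi=\|\phi\|^2$ for every $\phi$,

$$\|M^{-1}\|\le1,\qquad r^\top M^{-1}r=\|M^{-1}r\|^2.\tag{3}$$

In the next two lemmas, $S$ is $R_0$-bounded and can be sampled, $R_0\le(mL)^{O(1)}$, and $Q=mL^5$.

**Lemma 3.3** *Given $\phi$, we can compute $S\phi+\xi$ in $\tilde O(m)$ time, where $\xi$ is $\sigma$-small for $\sigma=R_0\|\phi\|/\sqrt Q$.*

*Proof:* Assume $\phi\ne0$. For each $k$ make $n_k=\lceil\omega(k)^2+Q\phi(k)^2/\|\phi\|^2\rceil$ independent draws, which is $\tilde O(m)$ draws in all. A draw with outcome $l$ contributes

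$$X=\operatorname{sign}(S(l,k))\,\frac{R_0\,\omega(k)\phi(k)}{n_k\,\omega(l)}\,e_l.$$

The contributions sum to $S\phi$ in expectation. As $n_k\ge\omega(k)\sqrt Q|\phi(k)|/\|\phi\|$, each has norm at most $\sigma$. For each coordinate $l$,

$$\sum_X\mathbb E\,X(l)^2=\frac{R_0}{\omega(l)}\sum_k|S(l,k)|\,\omega(k)\frac{\phi(k)^2}{n_k}\le\sigma^2.$$

Each $X$ has at most one nonzero entry, so $\sum_X\mathbb E(v^\top X)^2\le\sigma^2\|v\|^2$. If $\sigma\|v\|\le1$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb E\,e^{v^\top(X-\mathbb EX)}\le\exp(\mathbb E(v^\top X)^2)$. Multiply over all draws. ∎

**Lemma 3.4** *Given $r$, let $\eta=\|M^{-1}r\|$. In $\tilde O(mR_0^2)$ time we can compute $\phi$ with the following property. There is an $(\eta/\sqrt Q)$-small vector $\xi$ such that w.h.p.*

$$\|M\phi-r-\xi\|\le e^{-L}\eta\qquad\text{and}\qquad\|M\phi-r\|\le\eta/10.$$

*Proof:* Put $\alpha=1/(1+R_0^2)$, $K=\lceil2L/\alpha\rceil$ and $W=\mathrm{Id}-\alpha M$. By skew-symmetry, $\|W\|^2\le(1-\alpha)^2+\alpha^2R_0^2=1-\alpha$. Starting from $\phi_0=0$, use Lemma 3.3 to iterate

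$$\phi_{t+1}=\phi_t-\alpha(M\phi_t+\xi_t-r),\qquad 0\le t<2K.$$

Return the average $\phi$ of $\phi_K,\dots,\phi_{2K-1}$.

We analyze the process in which $\xi_t$ is replaced by zero from the first time that $\|\phi_t\|>3\eta$. In this process each $\xi_t$ is $(3R_0\eta/\sqrt Q)$-small given the past. The error $\psi_t=\phi_t-M^{-1}r$ satisfies

$$\psi_t=W^t\psi_0-\alpha\sum_{t'<t}W^{t-1-t'}\xi_{t'}.\tag{4}$$

By Lemma 3.2, the last term is $O(\eta\sqrt{L/Q})$-small. Its norm is therefore w.h.p. $O(\sqrt{mL}\cdot L\cdot\eta\sqrt{L/Q})=O(\eta/\sqrt L)$, which is at most $\eta$. So w.h.p. no replacement occurs, and the two processes agree.

Telescoping the iteration gives

$$M\phi-r=\frac{\psi_K-\psi_{2K}}{\alpha K}-\frac1K\sum_{t=K}^{2K-1}\xi_t.$$

Substitute (4). The terms involving $\psi_0$ have total norm at most $e^{-L}\eta$. Let $\xi$ be the rest. In $\xi$, each $\xi_t$ is multiplied by a fixed matrix of norm at most $2/K$. By Lemma 3.2, $\xi$ is $\sigma$-small for $\sigma^2=72R_0^2\eta^2/(KQ)\le\eta^2/Q$. Finally, w.h.p. $\|\xi\|=O(\sqrt{mL}\cdot L\eta/\sqrt Q)=O(\eta/L)$. ∎

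*Proof of Theorem 3.1:* Let $E=GD^{-1/2}$ and

$$S=\begin{pmatrix}0&-E^\top\\E&0\end{pmatrix},\qquad r=\begin{pmatrix}D^{-1/2}h\\0\end{pmatrix}.$$

Give variable $j$ the weight $\omega(j)=\sqrt{\nu(j)w(j)}$, and give each cut weight $1$. By (2), $S$ is $R$-bounded.

From cut $i$ we must draw $j$ with probability $|g_i(j)|w(j)/R$. From variable $j$ we must draw $i$ with probability $|g_i(j)|/(R\nu(j))$. A balanced tree of partial sums for each cut and each variable supports these draws, and also the test in line (11). Each store, release or doubling costs $\tilde O(m)$ tree work, and there are $O(mL)$ of them.

Apply Lemma 3.4 and read its output as $\phi=(D^{1/2}\Delta x,\Delta\lambda)$. Then $M\phi-r=(D^{-1/2}\rho,\rho')$. The upper left block of $M^{-1}$ is $(\mathrm{Id}+E^\top E)^{-1}$, so (3) gives $\|M^{-1}r\|=\|h\|_{H^{-1}}$. Together with $\|M^{-1}\|\le1$, this proves (M1). The work is $\tilde O(mR^2)=\tilde O(ms)$.

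For (M2), suppose a test vector of norm at most $V$ is chosen before each move, and sum its inner products with the vectors $M\phi-r$. By Lemma 2.4, $\sum\eta^2/Q=O(L^{-4})$. By Lemmas 3.2 and 3.4, every partial sum is w.h.p. $O(V/L)$ in absolute value. We use three kinds of test vector.

- For the first bound, fix an integer $0\le k\le L$. Use $\sqrt{D(j,j)}\,e_j$ while $\nu(j)\le2^k$, and zero afterwards, so that $V=2^{k/2}$. At any given time, the least $k$ with $\nu(j)\le2^k$ has $V\le2\nu(j)$.
- For the second, use $e_i$ while $i\in I$, so that $V=1$.
- For the third, use $(D^{1/2}x,-\lambda)$, so that $V=O(\sqrt{mL})$.

As $L$ is large, all three bounds follow. ∎

## 4 Predicting the Query Points

This section implements Norm and Apply.

**Theorem 4.1** *With $\tilde O(m^2s)$ maintenance work per run of Test, Norm can be implemented in $\tilde O(m+s^4)$ time and Apply$(h,\ell)$ in $\tilde O(m+\ell^2s^4)$ time. These bounds and (A1)–(A3) hold w.h.p.*

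We use three published results.

- **Matrix Freedman inequality** [23, Corollary 1.3]. Let a martingale of $d_1\times d_2$ matrices start at zero, with differences $X$ of norm at most $\delta$. Suppose that the sums of the conditional expectations of $XX^\top$ and of $X^\top X$ both have norm at most $\sigma^2$. Then the martingale ever reaches norm $t$ with probability at most $(d_1+d_2)\exp(-t^2/(2\sigma^2+2\delta t/3))$.
- **CountSketch** [10]. For $k\ge1$ there is a random $O(kL)\times d$ matrix $\Phi$ with $O(L)$ nonzeros per column and the following property. For each fixed $v$, with probability at least $1-de^{-L}$, all coordinates of $v$ can be recovered from $\Phi v$ within error $\|v\|/\sqrt k$, in $\tilde O(d)$ time.
- **Matrix multiplication** [12]. Two $k\times k$ matrices can be multiplied in $O(k^{5/2})$ operations.

### 4.1 A sparse copy of the system.

Let $\bar\nu(j)$ be the power of two in $[\nu(j),2\nu(j))$, and let $\bar D=\operatorname{diag}(\bar\nu(j)/w(j))$. At the start of a phase there is one *live node* for each $i\in I$, and one for each triple $(j,w(j),\bar\nu(j))$. Between phases we first delete the obsolete nodes and then insert the new ones, one at a time. Each variable has at most $3L$ nodes over the run, so there are $O(mL)$ nodes and updates in total.

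For a cut node $i$ and a variable node $k=(j,w(j),\bar\nu(j))$ that are live together, put

$$\omega(i)=1,\qquad\omega(k)=\sqrt{\bar\nu(j)w(j)},\qquad S(i,k)=-S(k,i)=g_i(j)\sqrt{w(j)/\bar\nu(j)}.$$

All other entries of $S$ are zero. For any node $k$, apply (2) at the start of the last phase in which $k$ is live. Since $w$ never decreases, this gives

$$\sum_l|S(k,l)|\,\omega(l)\le R'\omega(k),\qquad R'=3LR,\tag{5}$$

where $l$ runs over all nodes of the run.

Let $\tau=R'L^2$. When two nodes $k,l$ are first live together, keep the pair with probability $\pi=\min\{1,\tau|S(k,l)|\omega(k)\omega(l)\}$. If it is kept, set $\hat S(k,l)=-\hat S(l,k)=S(k,l)/\pi$. Otherwise set both entries to zero. This costs $\tilde O(m)$ per insertion.

**Lemma 4.2** *W.h.p. the following hold at all times on the live nodes: $\|\hat S-S\|\le1/3$, the matrix $\hat S$ is $2R'$-bounded, and $\hat S$ has $\tilde O(ms)$ nonzeros.*

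*Proof:* Reveal the block of $\hat S-S$ indexed by cut nodes and variable nodes, one pair at a time. This is a martingale. A difference has a single entry, of size at most $1/(\tau\omega(k)\omega(l))$ and conditional variance at most $|S(k,l)|/(\tau\omega(k)\omega(l))$. Both variance sums are diagonal, and by (5) their entries are at most $R'/\tau=L^{-2}$. Freedman's inequality with $\delta=\sigma^2=L^{-2}$ gives the norm bound for the whole block, and hence for its live submatrices.

For fixed $k$, the scalar martingale $\sum_l(|\hat S(k,l)|-|S(k,l)|)\omega(l)$ has the same parameters. So w.h.p. $\sum_l|\hat S(k,l)|\omega(l)\le2R'\omega(k)$. Each nonzero term of this sum is at least $1/(\tau\omega(k))$, so row $k$ has at most $2R'\tau\omega(k)^2$ nonzeros. Finally, $\sum\omega(k)^2\le5C_0mL$ over the live nodes. ∎

Let $\hat E$ be the live block of $\hat S$ that approximates $G\bar D^{-1/2}$. Define

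$$\hat H=\bar D^{1/2}(\mathrm{Id}+\hat E^\top\hat E)\bar D^{1/2},\qquad P=4\hat H^{-1}.$$

Put $\bar H=\bar D+G^\top G$, so that $H\preceq\bar H\preceq2H$. By Lemma 4.2, $\|v\|_{\hat H}$ and $\|v\|_{\bar H}$ differ by at most $\frac13\|v\|_{\bar H}$. Hence $\frac49H\preceq\hat H\preceq4H$, which proves (A1).

Let $N$ be the inverse of $\mathrm{Id}+\hat S$ on the live nodes, extended by zeros to all nodes. For $h\in\mathbb R^m$, let $r$ equal $\bar D^{-1/2}h$ on the live variable nodes and zero elsewhere. If $k$ is the live node of variable $j$, then

$$\|r\|_1\le|h|^\top w,\qquad\|h\|_P^2=4r^\top Nr=4\|Nr\|^2,\qquad(Ph)(j)=4\bar D(j,j)^{-1/2}(Nr)(k).\tag{6}$$

### 4.2 Sampling entries of the inverse.

Any row or column of $N$ can be computed within error $10^{-L}$ in $\tilde O(ms)$ time. To do so, build the sampling trees for $\hat S$ or $-\hat S$. Then apply Lemma 3.4 $L$ times, each time to the exactly computed residual.

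Let $N^+$ and $N^-$ be the inverses with and without a node $k$. Block inversion gives

$$N^+-N^-=\frac{(N^+e_k)(e_k^\top N^+)}{N^+(k,k)}.$$

By (3), both factors in the numerator have squared norm $N^+(k,k)$, and this is at least $(1+2R')^{-2}$. So the $t$-th update adds $p_tq_t^\top$ to $N$, for *unit* vectors $p_t,q_t$ that we obtain from two solves. We store all these vectors, at total cost $\tilde O(m^2s)$.

The errors of the solves perturb every representation of $N$ used below by at most $2^{-L}$ in norm. This is less than half of each relative tolerance below, so halving those tolerances absorbs the errors. We therefore treat the solves as exact.

**Lemma 4.3** *With $\tilde O(m^2s)$ maintenance work, for any live nodes $k,l$ we can draw in $\tilde O(1)$ time a fresh random number in $[-2,2]$ with mean $N(k,l)$.*

*Proof:* Each node $k$ has a time $t_k$, together with copies of row $k$ and column $k$ of $N$ at that time. Initially $t_k=0$ and the copies are zero. The *load* of $k$ is $\sum_{t>t_k}(p_t(k)^2+q_t(k)^2)$.

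Whenever a load exceeds $1$, we recompute the two copies and set $t_k$ to the present time. An update adds total load $2$, so there are $O(mL)$ recomputations. We also keep the prefix sums of $p_t(k)^2$ and of $q_t(k)^2$ for every $k$.

Given $k$ and $l$, let $t_0=\max\{t_k,t_l\}$. The value $N_0$ of $N(k,l)$ at time $t_0$ is stored, and $|N_0|\le1$. Let

$$Z=\sum_{t>t_0}\big(p_t(k)^2+q_t(l)^2\big)\le2.$$

If $Z=0$, return $N_0$. Otherwise use binary search to draw $t>t_0$ in proportion to its term in $Z$, and return

$$N_0+Z\,\frac{p_t(k)q_t(l)}{p_t(k)^2+q_t(l)^2}.$$

The mean is $N(k,l)$, and the fraction is at most $\frac12$ in absolute value. ∎

**Corollary 4.4** *Suppose we can draw indices in proportion to $|r|$ and to $|r'|$ in $\tilde O(1)$ time. Then for $0<\zeta\le1$ we can estimate $r'^\top Nr$ within $\zeta\|r\|_1\|r'\|_1$, w.h.p., in $\tilde O(\zeta^{-2})$ time.*

*Proof:* Draw $k$ in proportion to $|r'|$ and $l$ in proportion to $|r|$. Multiply the sample from Lemma 4.3 by $\operatorname{sign}(r'(k)r(l))\|r\|_1\|r'\|_1$. Average $O(L/\zeta^2)$ such values and apply Hoeffding's inequality. ∎

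### 4.3 Finding the large coordinates.

Estimating every coordinate of $Nr$ by Corollary 4.4 would be too slow. A sketch selects the coordinates worth estimating, in a way that reveals nothing about the sketch to the oracle.

*Proof of Theorem 4.1:* We proved (A1) above. Preparing $r$ for sampling takes $\tilde O(m)$ time. So (6) and Corollary 4.4 with $\zeta=1/(4s^2)$ give Norm and (A2).

For Apply$(h,\ell)$, put $\delta=\gamma/(32L)$. By (6), it suffices to find $Nr$ within $8\delta$ in each coordinate. The hypotheses of (A3) give

$$\|r\|_1/\delta=O(\ell sL),\qquad\|Nr\|/\delta=O(sL).$$

*A slow procedure.* For every live node $k$, compute an independent estimate $o(k)$ of $(Nr)(k)$ within $\delta$. By Corollary 4.4, each costs $\tilde O(\ell^2s^2)$. Output $o(k)$ if $|o(k)|>6\delta$, and zero otherwise. The error is at most $7\delta$, so (A3) holds.

*The sketch.* At the start of the run, draw a CountSketch matrix $\Phi$ with $\tilde O(s^2)$ rows, enough to recover vectors of norm at most $2\beta+\delta$ within $\delta/2$. We maintain

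$$\Phi N=Y+\sum_{t\text{ pending}}(\Phi p_t)q_t^\top,$$

where $Y$ is stored explicitly and at most $s^2$ updates are pending. When $s^2$ have accumulated, we add them to $Y$. This is the product of an $\tilde O(s^2)\times s^2$ matrix and an $s^2\times O(mL)$ matrix. Splitting it into square blocks, it costs $\tilde O((m/s^2)\,s^5)=\tilde O(ms^3)$. That is $\tilde O(ms)$ per update and $\tilde O(m^2s)$ in total.

*The fast procedure.* Let $\tilde r$ be the average of $n_0=\tilde O(\ell^2s^2)$ independent vectors $\|r\|_1\operatorname{sign}(r(k))e_k$, with $k$ drawn in proportion to $|r|$. Then $\mathbb E\|\tilde r-r\|\le\|r\|_1/\sqrt{n_0}$. By the bounded differences inequality, w.h.p.

$$\|N\tilde r-Nr\|\le\|\tilde r-r\|=O\big(\|r\|_1\sqrt{L/n_0}\big)\le\delta/2.$$

Since $\tilde r$ is sparse, we can compute $\Phi N\tilde r$ in $\tilde O(\ell^2s^4)$ time, and decode it in $\tilde O(m)$ time. Call a live node a *candidate* if its decoded value is at least $4\delta$ in absolute value. Run the slow procedure on the candidates only, and output zero elsewhere.

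Suppose the decoding and all the estimates $o(k)$ are accurate. Each decoded value is then within $\delta$ of $(Nr)(k)$. A node with $|o(k)|>6\delta$ has $|(Nr)(k)|>5\delta$, so it is a candidate. The two procedures therefore give the same output. Every candidate has $|(Nr)(k)|\ge3\delta$, so there are $\tilde O(s^2)$ candidates, and the total time is $\tilde O(m+\ell^2s^4)$.

*Adaptivity.* Run Test with the slow procedure, computing the decodings alongside without using them. In this run the vectors $N\tilde r$ are independent of $\Phi$. Hence w.h.p. all decodings are accurate, as are all estimates.

Now give the fast run the same random choices, including those used for each $o(k)$ and any made by the oracle. By induction over the calls, on the event just described the two runs make the same queries and receive the same answers. So the fast run satisfies (A3) and the time bound w.h.p. ∎
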